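# Kendall's tau and structure determination of hierarchical Archimedean copulas without a nesting condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agglomerative clustering of the exact Kendall correlation matrix is known to recover the structure of a hierarchical Archimedean copula (HAC) if the structure is binary, its forks have distinct Kendall's taus, and a sufficient nesting condition holds. This work determines what happens without these assumptions. In every HAC, a fork with $m$ children has Kendall's tau at least $\tau-(1-\tau)/(2m-3)$, where $\tau$ is the value at any of its ancestors. The bound is sharp for all $m\ge2$ and $\tau\in[0,1)$. Single linkage, followed by collapsing forks of equal height, never reports a false fork, and the Kendall distribution function of a missed fork is within $O(1/m)$ of an ancestor's in $L^1$. If the generator at the root is heavy-tailed, then single, complete and average linkage with collapsing recover the whole structure, whatever the other generators are. For a completely monotone root generator and a tree with at least two forks, this guarantee holds only if the tail is heavy. A modified merging rule recovers the structure whenever adjacent forks differ in Kendall's tau.

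**Keywords:** structure determination, agglomerative clustering, Kendall's tau, Archimedean copula, nesting condition

**MSC:** 62H05, 62H30

## 1 Introduction

A hierarchical Archimedean copula (HAC) is built by nesting Archimedean copulas (ACs) along a rooted tree, called its *structure*; see [10, 12]. Not every nesting gives a copula, so one usually imposes a *sufficient nesting condition* (s.n.c.) [12, 19]. Under this condition, dependence increases from the root towards the leaves. The condition is known not to be necessary, e.g., see [9].

The structure is determined by the bivariate margins [16], and several methods for finding it have been proposed. In [20], Kendall distribution functions are compared within triples of variables. In [18], likelihood ratio tests decide whether nodes can be collapsed, with parameters restricted to increase down the tree. The methods in [6, 15] repeatedly join the two most dependent groups of variables, and [6] needs only the matrix of pairwise Kendall's taus.

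This last approach was justified by Górecki, Hofert and Holeňa [7, Theorem 2] for binary HACs that satisfy the s.n.c. and whose forks have pairwise distinct taus. They left non-binary structures and ties as two open problems. General clustering theory covers both once similarity is known to increase strictly down the tree; see [11] and, for a recent treatment of arbitrary similarities, [4]. It does not say whether a HAC has this property, or how badly the property can fail.

This work answers these questions, with no smoothness or parametric assumption on the generators. Theorem 1 bounds how far dependence can decrease down the tree of any HAC. Theorem 2, the main result, contains the theorem of [7], settles its two open problems, and makes three statements that need no nesting condition:

1. The usual algorithm with collapsing recovers the structure if the root generator is heavy-tailed, e.g., if the root copula has lower tail dependence.
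2. With single linkage it never reports a false fork, and the forks it misses obey explicit bounds.
3. With a different merging rule it recovers the structure whenever adjacent forks have different taus.

All results concern the exact Kendall correlation matrix. The combinatorial arguments are classical and are credited where they are used. The contribution lies in the inequalities for HACs, their consequences and their sharpness.

Section 2 fixes the notation, and Section 3 states the algorithm. Section 4 proves the main theorem. Section 5 shows in what sense it cannot be improved, and Section 6 concludes.

## 2 Hierarchical Archimedean copulas

Let $\mathbb I=[0,1]$. A *generator* is a continuous non-increasing function $\psi:[0,\infty]\to\mathbb I$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is strictly decreasing where it is positive. Put $\psi^{-1}(u)=\inf\{t\mid\psi(t)=u\}$ and

$$C_\psi(u_1,\dots,u_m)=\psi\big(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_m)\big).$$

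A function $f$ on $(0,\infty)$ is *$m$-monotone* if $(-1)^kf^{(k)}\ge0$ for $k\le m-2$ and $(-1)^{m-2}f^{(m-2)}$ is non-increasing and convex. The function $C_\psi$ is an $m$-variate copula if and only if $\psi$ is $m$-monotone [13, Theorem 2.2]. For $m=2$ this means that $\psi$ is convex. Two convex generators give the same copula if and only if they differ by a rescaling of the argument [14].

We need the following consequence of [13, Propositions 2.2 and 3.1]. If $f(y_1+\dots+y_m)$, $y_i\ge0$, is the survival function of a random vector in $(0,\infty)^m$, then

$$f(y)=\mathbb E\,(1-y/R)_+^{m-1}\tag{1}$$

for some random variable $R>0$.

For convex $\psi$, the *Kendall distribution function* $K_\psi$ is the distribution function of $C_\psi(U_1,U_2)$, where $(U_1,U_2)\sim C_\psi$. Let $p=-\psi'_+$ be the negative right derivative of $\psi$. By [5] and [14, Sections 4.3 and 5.1],

$$K_\psi(\psi(t))=\psi(t)+tp(t),\qquad \tau(\psi)=3-4\int_0^1K_\psi(u)\,du=1-4\int_0^\infty tp(t)^2\,dt.\tag{2}$$

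The first identity holds for all but countably many $t\in(0,\psi^{-1}(0))$, and $\tau(\psi)$ is Kendall's tau of $C_\psi$.

We follow the graph notation of [7].

**Definition 1.** Let $(\mathcal V,\mathcal E)$ be a rooted tree with leaves $1,\dots,d$. Its other nodes are called *forks*, and each fork $v$ has a set $\wedge(v)$ of $m_v\ge2$ children. Let $\lambda$ assign a generator to every fork. For $\boldsymbol u\in\mathbb I^d$, put $x_i=u_i$ at the leaves and $x_v=C_{\lambda(v)}((x_c)_{c\in\wedge(v)})$ at the forks. If the value at the root is a copula as a function of $\boldsymbol u$, it is called a *$d$-HAC* and denoted by $C_{(\mathcal V,\mathcal E,\lambda)}$.

Write $\downarrow\!(v)$ for the set of leaves below $v$, with $\downarrow\!(i)=\{i\}$ for a leaf. Write $\Uparrow_Y(i,j)$ for the youngest common ancestor of two leaves. We identify a node $v$ with the set $\downarrow\!(v)$. A *parent-child pair* $(v,w)$ always consists of two forks.

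Setting arguments equal to 1 shows that the $(i,j)$-th margin of a HAC is $C_{\lambda(\Uparrow_Y(i,j))}$. Hence all its generators are convex. With $\tau_v=\tau(\lambda(v))$ and $K_v=K_{\lambda(v)}$, its *Kendall correlation matrix* has the off-diagonal entries $\tau_{ij}=\tau_{\Uparrow_Y(i,j)}$.

Let $v$ be an ancestor of a fork $w$. Keep one leaf below each child of $w$, and one leaf whose youngest common ancestor with these is $v$. The resulting margin is the copula

$$C_{\lambda(v)}\big(u_0,C_{\lambda(w)}(u_1,\dots,u_{m_w})\big).\tag{3}$$

If a parent and its child have the same bivariate copula, the edge between them can be contracted without changing the HAC. A HAC with no such pair is called *reduced*. Every HAC can be written in reduced form. The reduced tree is unique, by Lemma 4 below applied to the bivariate margins, and it is what we mean by the true structure.

The s.n.c. of [19], as stated in [7, Theorem 1], requires among other things that $(\lambda(v)^{-1}\circ\lambda(w))'$ be $\#\!\downarrow\!(w)$-monotone for every parent-child pair. In particular, it makes $\lambda(v)^{-1}\circ\lambda(w)$ concave.

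**Definition 2.** A generator $\psi$ is *heavy-tailed* if $e^{\varepsilon t}\psi(t)$ is unbounded for every $\varepsilon>0$.

A completely monotone generator has the form $\psi(t)=\mathbb Ee^{-tV}$ with $V>0$. It is heavy-tailed if and only if $\mathbb P(V\le\varepsilon)>0$ for all $\varepsilon>0$. Examples are the Clayton generators with $\theta>0$, the Gumbel generators with $\theta>1$, and the outer powers $\psi(t^{1/\beta})$, $\beta>1$, of any completely monotone $\psi$. Every AC with lower tail dependence has a heavy-tailed generator, because then $\psi(2t)/\psi(t)$ is bounded away from zero. The Ali-Mikhail-Haq, Frank and Joe generators have $V\ge1$ and are not heavy-tailed.

## 3 Structure determination

An *aggregation function* is a symmetric function $g$ from finite tuples in $[-1,1]$ to $[-1,1]$ such that $g(x,\dots,x)=x$. The maximum, minimum and mean give single, complete and average linkage. For a symmetric matrix $(s_{ij})$ and disjoint sets $A,B$ of leaves, write $g(A,B)=g((s_{ij})_{i\in A,j\in B})$.

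**Algorithm 1.** Structure determination with collapsing

```
Input: a symmetric matrix (s_ij), an aggregation function g, a rule S or P

1. I := {{1}, ..., {d}}
for k = 1, ..., d-1 do
   2. choose distinct A, B in I, breaking ties arbitrarily, that
      (S) maximize g(A,B), or
      (P) minimize the maximum of |g(A,G) - g(B,G)| over G in I \ {A,B}
          (an empty maximum is 0)
   3. create the fork A ∪ B with children A and B and height g(A,B)
   4. replace A and B in I by A ∪ B
end for
5. contract every edge that joins two forks of equal height

Output: the resulting tree
```

With rule S (similarity) and $s_{ij}=\tau_{ij}$, Steps 1–4 are the algorithm of [7]. Step 5 is the collapsing suggested in Section 5 there.

Rule P (profile) joins two clusters that look alike from all other clusters. Related ideas are used to reconstruct trees from symbolic ultrametrics [1, 8] and to detect blocks in Kendall correlation matrices [17].

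## 4 Justification without a nesting condition

We first compare two generators. For convex generators $\psi$ and $\chi$, put

$$a=\psi^{-1}(0),\qquad p=-\psi'_+,\qquad h=\chi^{-1}\circ\psi,\qquad H=h'_+=\frac{p}{-\chi'_+\circ h}.$$

On $(0,\infty)$, the function $p$ is non-increasing, right-continuous and tends to zero. It is positive exactly on $(0,a)$. The function $h$ is an increasing homeomorphism from $[0,a)$ onto $[0,\chi^{-1}(0))$, with inverse $\gamma=\psi^{-1}\circ\chi$. It is locally Lipschitz on $(0,a)$, where $0<H<\infty$ and $h(t)=\int_0^tH$.

**Lemma 1.** For convex generators $\psi$ and $\chi$,

$$1-\tau(\chi)=4\int_0^a\frac hH\,p^2\,dt,\qquad\int_0^1(K_\chi-K_\psi)_+\,du=\int_0^a\Big(\frac hH-t\Big)_+p^2\,dt.\tag{4}$$

If $h$ is convex and $C_\chi\ne C_\psi$, then $\tau(\chi)>\tau(\psi)$.

*Proof.* As $\psi=\chi\circ h$, (2) gives $K_\chi(\psi(t))=\psi(t)+p(t)h(t)/H(t)$ almost everywhere. The substitution $u=\psi(t)$ yields (4).

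If $h$ is convex, then $h(t)\le tH(t)$, so $\tau(\chi)\ge\tau(\psi)$. Equality forces $(h(t)/t)'=0$ almost everywhere. Then $h$ is linear, and $\chi$ is a rescaling of $\psi$. □

The weak form of the last assertion is classical [14, Section 4.4]. The next lemma takes the place of the s.n.c. It bounds the decrease of $H$ by the decrease of $p$ at every later point.

**Lemma 2.** Let $m\ge2$ and let $C_\psi(u_0,C_\chi(u_1,\dots,u_m))$ be a copula. Then

$$p(x+t)\le\Big(\frac{H(t)}{H(s)}\Big)^{m-1}p(x+s)\qquad\text{for all }0<s<t<a\text{ and }x\ge0.\tag{5}$$

*Proof.* Let $(U_0,\dots,U_m)$ have this copula and put $Y_i=\chi^{-1}(U_i)$. For $0\le x<x'$, define

$$F(y)=\psi(x+\gamma(y))-\psi(x'+\gamma(y)).$$

For all $y_1,\dots,y_m\ge0$,

$$F(y_1+\dots+y_m)=\mathbb P\big(\psi(x')<U_0\le\psi(x),\ Y_1>y_1,\dots,Y_m>y_m\big).$$

So either $F\equiv0$, or $F/F(0)$ has the form (1). In the latter case, $F^{1/(m-1)}(y)$ is a constant multiple of the $L^{m-1}$-norm of $(1-y/R)_+$. In both cases $F^{1/(m-1)}$ is convex, by Minkowski's inequality.

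Put $q=p^{1/(m-1)}$. Dividing $F$ by $x'-x$ and letting $x'\downarrow x$ shows that $y\mapsto q(x+\gamma(y))$ is convex on $(0,\chi^{-1}(0))$ for every $x\ge0$. Hence, for $0\le x<x'$, so is

$$y\mapsto\int_x^{x'}q(z+\gamma(y))\,dz=\int_{x+\gamma(y)}^{x'+\gamma(y)}q(z)\,dz.$$

The right derivative of this function at $y=h(t)$ is $(q(x'+t)-q(x+t))/H(t)$, which is therefore non-decreasing in $t$. Letting $x'\to\infty$, we find that $q(x+t)/H(t)$ is non-increasing in $t\in(0,a)$. This is (5). □

**Theorem 1.** In any HAC, let $v$ be an ancestor of a fork $w$ with $m$ children. Then

$$\tau_v-\tau_w\ \le\ 4\int_0^1(K_w-K_v)_+\,du\ \le\ \frac{1-\tau_v}{2m-3}.\tag{6}$$

The second inequality is strict unless $C_{\lambda(v)}$ is the independence copula. Moreover, if $\tau_w\le\tau_v$, then

$$\|K_v-K_w\|_1\le\frac{1-\tau_v}{2(2m-3)},\tag{7}$$

where $\|\cdot\|_1$ is the norm of $L^1(0,1)$.

*Proof.* By (2), $\tau_v-\tau_w=4\int_0^1(K_w-K_v)$, which gives the first inequality.

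By (3), Lemma 2 applies to $\psi=\lambda(v)$ and $\chi=\lambda(w)$. Put

$$T(s)=\int_s^\infty p^2,\qquad\delta=\frac1{2m-2}.$$

On $(0,a)$, the function $T$ is finite, positive and strictly decreasing, and it tends to zero at $a$. Squaring (5) and integrating over $x\ge0$ gives

$$\frac{H(s)}{H(t)}\le\Big(\frac{T(s)}{T(t)}\Big)^{\delta},\qquad0<s<t<a.\tag{8}$$

Thus $h(t)/H(t)\le L(t)$, where $L(t)=\int_0^t(T(s)/T(t))^\delta\,ds>t$. Since $T'=-p^2$ almost everywhere, Tonelli's theorem and (2) yield

$$\int_0^aLp^2\,dt=\int_0^aT(s)^\delta\int_s^aT(t)^{-\delta}p(t)^2\,dt\,ds=\frac1{1-\delta}\int_0^aT(s)\,ds=\frac1{1-\delta}\cdot\frac{1-\tau_v}4.$$

By (4),

$$4\int_0^1(K_w-K_v)_+\le4\int_0^a(L-t)p^2\,dt=\frac{\delta}{1-\delta}(1-\tau_v)=\frac{1-\tau_v}{2m-3}.$$

Suppose that equality holds here. As $L(t)>t$, we have $h/H=L$ almost everywhere, so (8) is an equality for almost all $(s,t)$. For such a pair, (5) is an equality for almost all $x$, and hence for all $x\ge0$ by right-continuity.

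If $a<\infty$, the choice $x=a-t$ makes only the left side of (5) vanish. So $a=\infty$. Dividing by the case $x=0$ gives $p(x+t)/p(t)=p(x+s)/p(s)$, which extends to all $0<s<t$ by right-continuity. This common ratio is a positive, monotone and multiplicative function of $x$. Hence $p$ is exponential, and $C_\psi$ is the independence copula.

Finally, $\|K_v-K_w\|_1=2\int_0^1(K_w-K_v)_+-(\tau_v-\tau_w)/4$, so (7) follows from (6). □

When $C_{\lambda(v)}$ is the independence copula, (6) gives the lower bound $-1/(2m-3)$ on Kendall's tau of an $m$-variate AC, due to McNeil and Nešlehová [13].

**Lemma 3.** In any HAC, let $v$ be an ancestor of a fork $w$, and let $\lambda(v)$ be heavy-tailed. Then $\lambda(w)^{-1}\circ\lambda(v)$ is convex and $\lambda(w)$ is heavy-tailed.

*Proof.* Put $\psi=\lambda(v)$ and $\chi=\lambda(w)$, so that $a=\infty$. Suppose that $H(t)<H(s)$ for some $s<t$. Integrating (5) gives $\psi(x+t)\le\rho\,\psi(x+s)$ for all $x\ge0$, with a constant $\rho<1$. Then $\psi(s+n(t-s))\le\rho^n$ for all $n\in\mathbb N$, which contradicts the heavy tail.

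So $H$ is non-decreasing and $h$ is convex. For $t\ge1$ it follows that $h(t)\ge h(1)t$. Hence $\chi(h(1)t)\ge\chi(h(t))=\psi(t)$, and $\chi$ is heavy-tailed. □

We now turn to the algorithm. A tree with values $t_v$ on its forks *represents* a matrix $(s_{ij})$ if $s_{ij}=t_{\Uparrow_Y(i,j)}$ for all $i\neq j$. Contracting an edge between equal values does not change the represented matrix.

The next two lemmas are known in substance. Lemma 4 is due to Böcker and Dress [1]. For the ultrametric and single-linkage facts in Lemma 5, see [2, 11]. We include short proofs of the forms needed here.

**Lemma 4.** A matrix is represented by at most one tree in which adjacent forks carry different values.

*Proof.* For a value $t$, form the graph on the leaves that joins $i$ and $j$ when $s_{ij}\ne t$. If $t$ is not the value of the root, any two leaves below different children of the root are joined, so the graph is connected. If $t$ is the value of the root, no such leaves are joined. In that case the previous argument, applied to a child $c$ of the root, shows that $\downarrow\!(c)$ is connected.

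Hence the matrix determines the value of the root and the leaf sets of its children. Induction completes the proof. □

**Lemma 5.** Let a tree with values $t_v\in[-1,1]$ represent the input of Algorithm 1. The following holds however ties are broken.

1. With rule P and any $g$, the output is this tree with all edges between equal values contracted.
2. With rule S and any $g$, the output is this tree if and only if $t_v<t_w$ for every parent-child pair $(v,w)$.
3. With rule S and $g=\max$, the forks of the output are the root and those forks $w$ for which $t_w>t_v$ for all ancestors $v$.

*Proof.* Call a set $A$ of leaves a *module* if, for each leaf $k\notin A$, the entry $s_{ik}$ is the same for all $i\in A$. For disjoint modules $A$ and $B$, the matrix is constant on $A\times B$, and $g(A,B)$ is this constant. So if every merge creates a module, the binary tree with its heights represents the input, and Lemma 4 identifies the output.

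Suppose that all current clusters are modules, as they are at the start, and pick one representative leaf from each. The union of the clusters of representatives $i$ and $j$ is a module if and only if $s_{ik}=s_{jk}$ for all other representatives $k$. This holds if

$(*)$ for no other representative $k$ does $\Uparrow_Y(i,k)$ or $\Uparrow_Y(j,k)$ lie strictly below $\Uparrow_Y(i,j)$,

because then $\Uparrow_Y(i,k)=\Uparrow_Y(j,k)$.

*Part 1.* A pair of representatives with the deepest youngest common ancestor satisfies $(*)$. So the minimum in rule P is zero, and every minimizing pair forms a module.

*Part 2.* If the values increase strictly down the tree, every pair chosen by rule S satisfies $(*)$. This proves sufficiency.

Conversely, suppose that the output is the given tree. Then every set $\downarrow\!(v)$ is a node of the binary tree built in the loop. Consider a merge of $A$ and $B$, and let $v$ be the lowest fork with $A\cup B\subseteq\downarrow\!(v)$. No child of $v$ meets both $A$ and $B$, since it would then contain their union. So this merge has height $t_v$.

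Now let $(v,w)$ be a parent-child pair. When $\downarrow\!(w)=A\cup B$ is formed, some current cluster $G$ lies in $\downarrow\!(v)\setminus\downarrow\!(w)$. Rule S gives $t_w=g(A,B)\ge g(A,G)=t_v$. The parent of $\downarrow\!(w)$ in the binary tree has height $t_v$. So if $t_w=t_v$, Step 5 would remove $w$. Hence $t_v<t_w$.

*Part 3.* Let $\hat s_{ij}$ be the height at which $i$ and $j$ are first joined. Fix $t$, and let $\Gamma$ be the graph on the leaves whose edges are the pairs with $s_{ij}\ge t$. As long as an edge of $\Gamma$ joins two current clusters, the next merge is along such an edge and has height at least $t$. All later merges have height below $t$. Thus $\hat s_{ij}\ge t$ if and only if $i$ and $j$ are connected in $\Gamma$.

Put $w=\Uparrow_Y(i,j)$, and let $t_w^*$ be the largest value on $w$ and its ancestors. If one of these forks $v$ has $t_v\ge t$, then $\downarrow\!(v)$ is connected in $\Gamma$. Otherwise no edge of $\Gamma$ leaves the child of $w$ that contains $i$. Therefore $\hat s_{ij}=t_w^*$.

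By Lemma 4, the output is the given tree with all edges between equal values of $t^*$ contracted. This is the assertion. □

We can now state the main result.

**Theorem 2.** Let $C_{(\mathcal V,\mathcal E,\lambda)}$ be a reduced $d$-HAC. Apply Algorithm 1 to its Kendall correlation matrix, breaking ties in any way.

1. With rule S and any aggregation function, the output is $(\mathcal V,\mathcal E)$ if and only if $\tau_v<\tau_w$ for every parent-child pair $(v,w)$. This inequality holds for every pair that satisfies at least one of the following conditions:

   a) $\lambda(v)^{-1}\circ\lambda(w)$ is concave;

   b) the generator of $v$, or of an ancestor of $v$, is heavy-tailed;

   c) $\|K_v-K_w\|_1>(1-\tau_v)/(2(2m_w-3))$.

   In particular, the output is $(\mathcal V,\mathcal E)$ if the s.n.c. holds or if the root generator is heavy-tailed.

2. With rule S and $g=\max$, every fork of the output is a fork of $(\mathcal V,\mathcal E)$. A fork $w$ is missed if and only if $\tau_w\le\tau_v$ for some ancestor $v$. If $w$ is missed and $v$ is its nearest ancestor in the output, then

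$$0\le\tau_v-\tau_w\le\frac{1-\tau_v}{2m_w-3},\qquad\|K_v-K_w\|_1\le\frac{1-\tau_v}{2(2m_w-3)}.\tag{9}$$

3. With rule P and any aggregation function, the output is $(\mathcal V,\mathcal E)$ with exactly those edges contracted for which $\tau_v=\tau_w$. In particular, it is $(\mathcal V,\mathcal E)$ whenever adjacent forks have different taus.

*Proof.* The tree with the values $\tau_v$ represents the input, so Lemma 5 applies. Part 3 is Lemma 5(1).

The equivalence in Part 1 is Lemma 5(2). Under a), the function $h=\lambda(w)^{-1}\circ\lambda(v)$ is convex. Under b), Lemma 3 shows first that $\lambda(v)$ is heavy-tailed and then that $h$ is convex. In both cases Lemma 1 gives $\tau_v<\tau_w$, because the HAC is reduced. Under c), the inequality $\tau_w\le\tau_v$ would contradict (7).

The first two statements of Part 2 are Lemma 5(3). Let $w$ be missed. Among $w$ and its ancestors, the fork closest to the root that attains the largest tau is in the output, and no fork below it on the path to $w$ is. So this fork is $v$, and $\tau_v\ge\tau_w$. Theorem 1 now gives (9). □

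## 5 Discussion

Part 1a) contains [7, Theorem 2]: for a binary tree with distinct taus, the HAC is reduced and Step 5 contracts nothing. It also settles both open problems of [7], since forks may have any number of children and different branches may share a tau.

Without the s.n.c., the choice of $g$ matters. Suppose that a 3-HAC has $\tau_{12}=\tau_{13}>\tau_{23}$, which Theorem 3 below shows to be possible. Average and complete linkage then report a false fork, $\{1,2\}$ or $\{1,3\}$. Single linkage returns the tree with one fork, and rule P returns the true structure.

For $m=2$, the inequality between the taus in (6) is the triangle inequality for $1-\tau_{ij}$, which holds for every copula. The bounds (9) and condition c) are informative for forks with more children.

The decay in $m$ is specific to HACs. To see this, let $U_0$ be uniform and $r\in(0,1)$. Independently for $i=1,\dots,m$, let $U_i$ equal $U_0$ with probability $(1+r)/2$ and $1-U_0$ otherwise. Then $\tau_{0i}=r$ and $\tau_{ij}=r^2$. The matrix has the same pattern as that of (3), but $(\tau_{0i}-\tau_{ij})/(1-\tau_{0i})=r$ can be arbitrarily close to 1 for every $m$.

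The following construction shows that the bound on the taus and the tail condition are optimal.

**Lemma 6.** Let $\psi(t)=\mathbb Ee^{-tV}$ with $V\ge1$, and label the root of a tree by $\psi$. For each fork $w$ that is a child of the root, put $k=\#\!\downarrow\!(w)-1$. Label every fork $z$ of the subtree rooted at $w$ by

$$\lambda(z)(y)=\psi\big(-k\log\,(1-y^{1/\beta_z})_+\big),$$

where the numbers $\beta_z\ge1$ do not decrease down the subtree. The result is a HAC, and

$$1-\tau_z=\frac{D_k}{\beta_z},\qquad\text{where}\quad D_k=4\int_0^\infty k(e^{t/k}-1)\,p(t)^2\,dt.\tag{10}$$

*Proof.* Fix $w$, and put $\chi(y)=\psi(-k\log(1-y)_+)$ and $y_i=\chi^{-1}(u_i)$. Define $\ell_i=y_i$ at the leaves below $w$, and $\ell_z=(\sum_{c\in\wedge(z)}\ell_c^{\beta_z})^{1/\beta_z}$ at the forks. Then $x_w=\chi(\ell_w)$.

The function $\ell_w$ is the stable tail dependence function of the nested Gumbel copula with parameters $\beta_z$, which satisfies the s.n.c. We use the Archimax construction of [3]: if $\ell$ is an $n$-variate stable tail dependence function and $f$ is an $n$-monotone generator, then $f(\ell(f^{-1}(u_1),\dots,f^{-1}(u_n)))$ is a copula.

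For $r\ge1$, the generator $f(y)=(1-y)_+^{kr}$ is $(k+1)$-monotone, and

$$\exp(-r\psi^{-1}(x_w))=f(\ell_w).$$

The right side is an Archimax copula evaluated at the distribution functions $u_i\mapsto f(\chi^{-1}(u_i))$. So it is a distribution function of $(u_i)_{i\in\downarrow(w)}$. For a leaf $i$ attached to the root, $\exp(-r\psi^{-1}(u_i))$ is a distribution function as well.

The value at the root is $\mathbb E\prod_c\exp(-V\psi^{-1}(x_c))$, with the product taken over the children of the root. It is a mixture of distribution functions and has uniform margins, so it is a copula.

Finally, $h=\lambda(z)^{-1}\circ\psi$ equals $(1-e^{-t/k})^{\beta_z}$. Hence $h/H=k(e^{t/k}-1)/\beta_z$, and (4) gives (10). □

Our first application describes all Kendall correlation matrices of two-level HACs with a non-negative tau at the root.

**Theorem 3.** Consider a tree whose forks are the root and $n\ge1$ of its children, which have $m_1,\dots,m_n$ leaves. Let $t_0\in(0,1)$. A HAC on this tree with Kendall's tau $t_0$ at the root and $t_1,\dots,t_n$ at the other forks exists if and only if

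$$t_0-\frac{1-t_0}{2m_j-3}<t_j<1,\qquad j=1,\dots,n.\tag{11}$$

For $t_0=0$, the same holds with the left inequality made non-strict. In either case the HAC can be chosen reduced, with a completely monotone root generator.

*Proof.* Necessity follows from Theorem 1 and (2).

For sufficiency, put $k_j=m_j-1$. We look for a generator $\psi$ as in Lemma 6 with $\tau(\psi)=t_0$ and $D_{k_j}\ge1-t_j$ for all $j$. The choice $\beta=D_{k_j}/(1-t_j)$ at the $j$-th fork then gives the required taus. The HAC is reduced, because $\psi$ is positive on $[0,\infty)$ while the other generators vanish at 1.

Note that

$$4\int_0^\infty k(e^{t/k}-1)e^{-2t}\,dt=\frac{2k}{2k-1},$$

and that the left inequality in (11) reads $1-t_j<(1-t_0)\,2k_j/(2k_j-1)$. For $t_0=0$, we can therefore take $\psi(t)=e^{-t}$.

For $t_0>0$, consider $\psi_{\alpha,c}(t)=\exp(-t-ct^\alpha)$ with $\alpha\in(0,1)$ and $c>0$. This is the Laplace transform of 1 plus a positive stable variable. By (2),

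$$1-\tau(\psi_{\alpha,c})=4\int_0^\infty\big(t+2c\alpha t^\alpha+c^2\alpha^2t^{2\alpha-1}\big)e^{-2t-2ct^\alpha}\,dt,$$

which is continuous in $c$. Let $\alpha\to0$ with $c$ fixed. The first term contributes $e^{-2c}$ in the limit, by dominated convergence. The second contributes $O(\alpha)$. The third contributes at most $\alpha$, as the substitution $z=t^\alpha$ shows. Hence $1-\tau(\psi_{\alpha,c})\to e^{-2c}$.

Define $c_0$ by $e^{-2c_0}=1-t_0$. Choose $c_1>c_0$ such that $e^{-2c_1}\,2k_j/(2k_j-1)>1-t_j$ for all $j$. For every small $\alpha$, the intermediate value theorem gives $c\in(c_0/2,c_1)$ with $\tau(\psi_{\alpha,c})=t_0$. For this generator, $p(t)\ge\exp(-t-c_1t^\alpha)$, so

$$D_{k}\ge4\int_0^\infty k(e^{t/k}-1)e^{-2t-2c_1t^\alpha}\,dt\ \longrightarrow\ e^{-2c_1}\frac{2k}{2k-1}\qquad(\alpha\to0).$$

Thus $D_{k_j}>1-t_j$ for all $j$ once $\alpha$ is small enough. □

It follows that the constant in (6) and in the first bound of (9) is optimal for every $m\ge2$ and every $\tau_v\in[0,1)$.

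Now take $t_1=\dots=t_n=t_0$. Every two-level tree on $d$ leaves then carries a reduced HAC with all $\tau_{ij}$ equal to $t_0$. So no procedure based on the Kendall correlation matrix can drop the assumption in the last sentence of Part 3 of Theorem 2.

Next, consider the tail condition.

**Theorem 4.** Fix a completely monotone generator $\psi$ and a tree with at least two forks. If $\psi$ is heavy-tailed, Algorithm 1 with rule S recovers the structure of every reduced HAC on this tree with root generator $\psi$. Otherwise, there is such a HAC for which it returns a wrong structure, for every aggregation function and every way of breaking ties.

*Proof.* The first statement is contained in Theorem 2.

If $\psi$ is not heavy-tailed, then $V$ is bounded away from zero, and after rescaling $V\ge1$. Apply Lemma 6 with $\beta_z$ equal to the distance of $z$ from the root. Since $k(e^{t/k}-1)>t$, we have $D_k>1-\tau(\psi)$. Every fork attached to the root therefore has a smaller tau than the root. By (10), all other adjacent forks differ in tau as well, so the HAC is reduced. The equivalence in Part 1 of Theorem 2 completes the proof. □

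One might hope to rescue rule S by replacing Kendall's tau with another measure of dependence. This is impossible even within the Frank family.

**Proposition 1.** Fix a tree with at least two forks and any map $\sigma$ from bivariate copulas to $[-1,1]$. There is a reduced HAC on this tree, with Frank generators only, such that rule S applied to the matrix $(\sigma(C_{ij}))$ of its bivariate margins returns a wrong structure. This holds for every aggregation function and every way of breaking ties.

*Proof.* Fix $\theta>0$, and put $\kappa=1-e^{-\theta}$ and $\varphi(u)=(1-e^{-\theta u})/\kappa$. The Frank copula is

$$-\frac1\theta\log\Big(1-\kappa\prod_i\varphi(u_i)\Big)=\frac1\theta\sum_{n\ge1}\frac{\kappa^n}n\prod_i\varphi(u_i)^n.$$

It is smooth in $(\boldsymbol u,\theta)$ up to the boundary of the unit cube. Its density is at least $(\kappa/\theta)\prod_i\varphi'(u_i)$, which is positive on the closed cube.

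Give each fork $v$ a Frank generator with parameter $\theta_v>0$. The mixed derivative $\partial_1\cdots\partial_d$ of the nested function is jointly continuous in $\boldsymbol u$ and the parameters. When all $\theta_v$ equal $\theta$, it is the Frank density. By compactness, it stays positive on $\mathbb I^d$ whenever all $\theta_v$ are close to $\theta$. Every such choice, in any order, therefore gives a HAC.

Choose pairwise distinct parameters in this range and a parent-child pair $(v,w)$. Exchanging $\theta_v$ and $\theta_w$ gives a second reduced HAC. In at least one of the two, $\sigma(C_{\lambda(v)})\ge\sigma(C_{\lambda(w)})$, and Lemma 5(2) applies. □

Within the Frank family, distinct parameters give distinct taus. Rule P thus recovers the structure of every reduced Frank HAC from its Kendall correlation matrix, including those of Proposition 1.

## 6 Conclusion

This work extended the justification of tau-based clustering from binary HACs under a nesting condition to arbitrary HACs. With collapsing, the usual algorithm is exact under a heavy-tailed root generator, and among completely monotone root generators no others give this guarantee. Single linkage never reports a false fork, and a sharp inequality limits the forks it can miss. The profile rule is exact whenever adjacent forks differ in Kendall's tau.

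The attainable Kendall correlation matrices were determined only for two-level trees with a non-negative tau at the root. Deeper trees and negative values at the root remain open, and sampling error was not considered.
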